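# A Sharp Logarithmic Limit on Robust-Queueing Bounds for the Expected Peak Age-of-Information of Many Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust queueing estimates the expected *Peak Age-of-Information (PAoI)* by maximizing the system time over uncertainty sets. Liu, Sang, Li and Ji carried this out for one and two sources. With $K$ sources, the heavy-traffic maximum grows linearly in $K$, because all sources may burst together. We determine how far such a bound can be improved when the sources are independent.

We consider $K$ independent stationary sources of rate $\lambda$ that share an FCFS server of rate $\mu$ at load $\rho$. The interarrival and service times lie almost surely in the one-sided square-root uncertainty sets (tail coefficient $\alpha=2$). The normalized variability parameters $\gamma=\lambda\Gamma_a>0$ and $\mu\Gamma_s$ are fixed. We prove that, as $K\to\infty$, the largest possible expected PAoI is

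$$
(1+o(1))\left[\frac1\lambda+\frac{(3-2\sqrt2)\,\gamma^2\log_2K}{2\mu(1-\rho)}\right],
$$

uniformly in $\rho\in(0,1)$. The lower bound is attained with deterministic service and nearly periodic sources whose slowdowns follow the binary ruler sequence. The upper bound rests on a sharp inequality for sequences that are constrained only in how fast they rise. The logarithm disappears if the sums of interarrival times are also bounded from above in the same way.

## I. Introduction

A monitor that tracks a remote process needs recent information. The *Age-of-Information (AoI)* is the age of the newest update it holds [2], and the PAoI is the value of this age just before a delivery [3]. At a First-Come-First-Served (FCFS) server, the expected PAoI is the mean interarrival time plus the expected system time. The second term is hard to compute when updates are correlated.

Liu, Sang, Li and Ji [1] address this with robust queueing [5]. They require only that no run of updates arrives too quickly and that no run of services takes too long. For one source and for two symmetric sources, they bound the largest system time these constraints allow. They then use the bound to approximate the expected PAoI.

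With $K$ sources, the worst sample path synchronizes all of them, and its heavy-traffic system time has order $K/(\mu(1-\rho))$. Independent sources should rarely synchronize. One might therefore hope to remove the factor $K$, as the central limit theorem does for renewal sources.

We show that most of this factor can be removed, but not all of it. The constraints of [1] limit how fast a source runs, and they place no limit on how long it pauses. Pauses play no role in the worst sample path, but they do matter for the expectation. A source that pauses on many time scales runs above its mean rate between pauses on each of those scales, and these effects accumulate.

Our contributions are as follows. They concern $\alpha=2$, stationary inputs that obey the constraints almost surely, and fixed normalized variability parameters. Throughout, $\kappa\triangleq3-2\sqrt2\approx0.1716$.

- For a single source, we bound the truncated variance of the number of updates in a window. The underlying inequality (Theorem 1) has the best possible logarithmic coefficient.
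- For $K$ independent sources, let $M=\min\{K,\rho^2/(K(1-\rho)^2)\}$. As $M\to\infty$, the expected system time is at most $(1+o(1))\kappa\gamma^2\log_2M/(2\mu(1-\rho))$. This holds even if the service times depend on the arrivals (Theorem 2).
- We construct i.i.d. sources that attain this value, including its constant, with deterministic service (Theorem 3). Every interarrival time in the example is $(1+o(1))/\lambda$. Together, the two theorems give the worst-case expected PAoI as $K\to\infty$, uniformly in the load (Corollary 2).
- In the same regime $M\to\infty$, two-sided uncertainty sets admit a bound with no logarithm (Corollary 3).

Section II reviews earlier work. Section III studies one source, and Section IV studies the shared queue. Section V compares the resulting coefficients, and Section VI concludes.

## II. Related Work

Early analyses of the AoI and PAoI assume specific stochastic models [2], [3], as does the multi-class analysis in [4]. Extremal queueing theory fixes only some moments and keeps the i.i.d. assumption. Even for two moments, the exact worst case remains open [7].

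Robust queueing replaces distributions by sample-path constraints [5]. Whitt and You [6] incorporate dependence through the variance function of the input, which they take as given. We instead derive how large that function can be from the sample-path constraints. Our model extends the two-source model of [1].

The closest results concern independent regulated flows. The bounds in [8], [9] apply Hoeffding-type inequalities, which use the mean and range of each flow's contribution. For a square-root envelope, that information allows a window of length $t$ to have variance of order $t^{3/2}$. Corollary 1 reduces this to order $t\log t$.

Guillemin et al. [10] and Ying et al. [11] identify extremal traffic and M/G/1-type bounds for leaky-bucket flows. A square-root envelope imposes infinitely many buckets at once, and our example uses a growing number of time scales. For exactly periodic flows with independent phases, [12] bounds the aggregate burstiness by order $\sqrt{K\log K}$, which is a different quantity. To our knowledge, neither the logarithmic lower bound for the mean nor its constant was known.

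The proof of Theorem 1 cancels the oscillations of a path in increasing order of size. This is a standard operation, which appears as persistence simplification [13] and as tree trimming [14], and is closely related to truncated variation [15]. Picard [14] uses it to relate oscillation counts to $p$-variation. Estimates of that type, applied one scale at a time, give a logarithmic order. The new ingredient here is a potential function that couples the scales and gives the exact constant. We also use standard dyadic chaining and the Sudakov–Fernique inequality [16].

## III. Single-Source System

### A. System Model

A source is a stationary point process of rate $\lambda$ with generation times $\dots\le a_0\le a_1\le\dots$. We call it *admissible* if, almost surely,

$$
a_j-a_i\ \ge\ \frac{j-i}{\lambda}-\Gamma_a\sqrt{j-i}\qquad\text{for all }i<j. \tag{1}
$$

This is the per-source uncertainty set of [1, Section IV] with $\alpha=2$, the exponent associated with finite variance. The interarrival times $T_n\triangleq a_n-a_{n-1}$ may be arbitrarily dependent.

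Let $\gamma\triangleq\lambda\Gamma_a>0$. In the rest of this section and in all proofs, we choose the time unit so that $\lambda=1$. Define

$$
\beta\triangleq1+\gamma^2,\qquad b(t)\triangleq\gamma\sqrt t+\beta .
$$

If an interval of length $t$ contains $k+1$ updates, then (1) gives $k-\gamma\sqrt k\le t$. Hence $\sqrt k\le\sqrt t+\gamma$ and $k\le t+\gamma\sqrt t+\gamma^2$. Thus

$$
\text{an interval of length }t\text{ contains at most }t+b(t)\text{ updates.} \tag{2}
$$

Let $Y(t)$ be the number of updates in $[-t,0)$ minus $t$. The process $Y$ has stationary increments of mean zero, and $-t\le Y(t)\le b(t)$.

### B. The Worst-Case Fluctuation

We measure fluctuations with the convex function

$$
\psi_y(x)\triangleq\begin{cases}x^2,&0\le x\le y,\\ 2yx-y^2,&x>y.\end{cases}
$$

Let $c\triangleq\kappa/\ln2$. The next lemma supplies our potential function.

**Lemma 1.** *There is a continuously differentiable function $G$ on $[1,\infty)$ such that, for all $z,z'\ge1$:*

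1. *$-2z^2\le G(z)\le-1$;*
2. *$G(z+z'-1)-G(z)-G(z')\ge1$;*
3. *$zG'(z)-2G(z)\le2cz^2$.*

*Proof.* Let $z_0=1+1/\sqrt2$ and $z_1=\sqrt2z_0=1+\sqrt2$, so that $\kappa z_0^2=1/2$ and $\kappa z_1^2=1$. On $[z_0,z_1]$, set

$$
G(z)=z^2\left(2c\ln\frac z{z_0}-c-\frac1{z_0}\right).
$$

On this interval,

$$
G'(z)=4cz\ln\frac z{z_0}-\frac{2z}{z_0},\qquad zG'(z)-2G(z)=2cz^2. \tag{3}
$$

We have $G'(z_0)=-2$ and $G'(z_1)=2\kappa z_1-2\sqrt2=-2$. Since $G'$ is convex, $G'\le-2$ between these points. Extend $G$ to $[1,\infty)$ with slope $-2$ on both sides.

The function $w(z)\triangleq1-2z-G(z)$ is then nondecreasing, and it is constant on each side of $[z_0,z_1]$. Let $p(z)\triangleq cz^2-z+1$. By (3),

$$
w(z_0)=p(z_0)=r,\qquad w(z_1)=p(z_1)=2r,\qquad r\triangleq\frac1{2\ln2}-\frac1{\sqrt2}\approx0.0142 .
$$

Hence $r\le w\le2r$ everywhere. Property 1 follows because $1\le2z-1\le z^2$. Property 2 follows from

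$$
G(z+z'-1)-G(z)-G(z')=1+w(z)+w(z')-w(z+z'-1)\ge1 .
$$

Property 3 holds on $[z_0,z_1]$ by (3). Outside this interval, $zG'-2G=2cz^2-2(p-w)$. The parabola $p$ has its minimum at $1/(2c)\approx2.02\in(z_0,z_1)$ and agrees with $w$ at both endpoints. Therefore $p\ge w$ outside the interval. ∎

**Theorem 1.** *Let $(x_k)_{k\ge0}$ be a random sequence whose increments $\Delta_k=x_k-x_{k-1}$ are identically distributed with mean zero. Suppose that $x_j-x_i\le\sqrt{j-i}$ almost surely for all $i<j$. Then, for every $y\ge1$,*

$$
\mathbb E\,\psi_y(|\Delta_1|)\le2\kappa\log_2y+6,\qquad \mathbb E(|\Delta_1|-y)^+\le\frac1y .
$$

*Proof.* Fix $n$ and a sample path $x_0,\dots,x_n$. Add one downward step of size $\sqrt n$ at each end. Ignoring steps of size zero, split the path into maximal monotone runs, which we call *rises* and *falls*. The first and last runs are falls of size at least $\sqrt n$.

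*Step 1: Cancellation.* While a rise remains, choose a smallest run other than the first and the last. Let its size be $\varepsilon$, and let its neighbors have sizes $h$ and $h'$. Replace these three runs by one run of size $h+h'-\varepsilon$, which is their net displacement.

At every stage, the rises are increments of $x$ over non-overlapping subintervals of $[0,n]$. Therefore

$$
\sum_{\text{rises}}(\text{size})^2\le n . \tag{4}
$$

In particular $\varepsilon\le\sqrt n$, so $h,h'\ge\varepsilon$ even when a neighbor is the first or last run. The new run is thus at least as large as either neighbor. It follows that the cancelled sizes satisfy $\varepsilon_1\le\varepsilon_2\le\cdots$.

Each cancellation reduces the number of rises by one and their total size by $\varepsilon$. After at most $n$ cancellations, a single fall of size $D=x_0-x_n+2\sqrt n$ remains.

Let $\psi\ge0$ be convex with $\psi(0)=0$. Cancelling a fall reduces the sum of $\psi$ over the falls by $\psi(\varepsilon)$. Cancelling a rise reduces it by at most $\psi(\varepsilon)$, because $\psi(h)+\psi(h')\le\psi(\varepsilon)+\psi(h+h'-\varepsilon)$. Since $\psi$ is superadditive,

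$$
\sum_{k=1}^n\psi(\Delta_k^-)\le\sum_i\psi(\varepsilon_i)+\psi(D), \tag{5}
$$

where $\Delta^-=\max\{-\Delta,0\}$.

For $\sigma>0$, let $\mathcal R(\sigma)$ list the sizes of the rises that remain after all cancellations of size at most $\sigma$. Every member of $\mathcal R(\sigma)$ exceeds $\sigma$. By (4),

$$
\sum_{\varepsilon_i>y}\varepsilon_i=\sum_{h\in\mathcal R(y)}h\le\frac ny . \tag{6}
$$

*Step 2: The potential.* Define

$$
\Phi(\sigma)\triangleq\sum_{h\in\mathcal R(\sigma)}\sigma^2G(h/\sigma).
$$

Between cancellations, property 3 of Lemma 1 and (4) give $\Phi'(\sigma)\ge-2cn/\sigma$.

At $\sigma=\varepsilon$, perform the cancellations of that size one at a time. Each increases the potential by at least $\varepsilon^2$. For a cancelled rise this follows from $G(1)\le-1$, and for a cancelled fall it is property 2.

Property 1 and (4) give $\Phi(1)\ge-2n$ and $\Phi(y)\le0$. Consequently,

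$$
\sum_{1<\varepsilon_i\le y}\varepsilon_i^2\le\Phi(y)-\Phi(1)+2cn\ln y\le n(2+2\kappa\log_2y). \tag{7}
$$

*Step 3: Expectations.* Apply (5) with $\psi=\psi_y$. The terms with $\varepsilon_i\le1$ contribute at most $n$. Those with $\varepsilon_i>y$ contribute at most $2n$ by (6). With (7), we obtain

$$
\sum_{k=1}^n\psi_y(\Delta_k^-)\le n(2\kappa\log_2y+5)+2yD .
$$

Since $\mathbb ED=2\sqrt n$, we may take expectations, divide by $n$, and let $n\to\infty$. Positive increments are at most $1$ and add at most $1$ to the result. This proves the first inequality.

The second follows in the same way from (5) and (6), with $\psi(x)=(x-y)^+$. ∎

**Corollary 1.** *For an admissible source, $t>0$, $b=b(t)$ and $y\ge b$,*

$$
\mathbb E\,\psi_y(|Y(t)|)\le b^2\left(\kappa\log_2^+\frac{\min\{y,t\}^2}{b^2}+6\right), \tag{8}
$$

$$
\mathbb E(|Y(t)|-y)^+\le b^2/y. \tag{9}
$$

*Proof.* By (2) and $b(kt)\le b\sqrt k$ for $k\ge1$, Theorem 1 applies to $x_k=Y(kt)/b$. Since $|Y(t)|\le\max\{t,b\}$, replacing $y$ by $\min\{y,\max\{t,b\}\}$ does not change the left side of (8). Rescaling gives both claims. ∎

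### C. An Extremal Sequence

Fix $J\ge1$. For an integer $n$, let $d_i(n)$ be the $i$-th binary digit of $n\bmod2^J$, and define

$$
\varphi(n)\triangleq(\sqrt2-1)\sum_{i=0}^{J-1}d_i(n)\,2^{i/2}.
$$

Extend $\varphi$ to $\mathbb R$ by linear interpolation. It has period $2^J$, and $0\le\varphi\le2^{J/2}$.

**Lemma 2.** *For all real $t<t'$, we have $\varphi(t')-\varphi(t)\le\sqrt{t'-t}$. If $k$ is an odd multiple of $2^i$ with $0\le i<J$, then*

$$
\varphi(k-1)-\varphi(k)=\sqrt{2\kappa\,2^i}-1. \tag{10}
$$

*Proof.* In binary addition modulo $2^J$, a carry replaces two digits of weight $2^{i/2}$ by at most one digit of weight $2^{(i+1)/2}$. Hence $\varphi$ is subadditive on the integers.

Next, $\varphi(n)\le\sqrt n$ for $n\ge0$. By periodicity, it suffices to consider $0<n<2^J$. Write $n=2^i+n'$ with $0\le n'<2^i$. By induction,

$$
\varphi(n)\le(\sqrt2-1)2^{i/2}+\sqrt{n'}\le\sqrt{2^i+n'} .
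$$

The last step holds because $\sqrt{2^i+n'}-\sqrt{n'}$ decreases in $n'$ and equals $(\sqrt2-1)2^{i/2}$ at $n'=2^i$.

These two facts prove the first claim for integers. For real arguments, write $\varphi(t)=\mathbb E\,\varphi(\lfloor t+U\rfloor)$ with $U$ uniform on $[0,1)$, and apply Jensen's inequality.

Finally, passing from $k-1$ to $k$ clears digits $0,\dots,i-1$ and sets digit $i$. The decrease is $(2^{i/2}-1)-(\sqrt2-1)2^{i/2}$. This equals (10), since $(2-\sqrt2)^2=2\kappa$. ∎

The drops of $\varphi$ are arranged like the marks on a ruler. A drop of level $i$ has frequency $2^{-i-1}$ and squared size about $2\kappa2^i$, so each level contributes about $\kappa$ to the variance.

More precisely, start $\varphi$ at a uniformly random integer of its period and take $y=2^{J/2}$. Then (10) gives

$$
\mathbb E\,\psi_y(|\Delta_1|)\ge\sum_{i<J}2^{-i-1}\big(\sqrt{2\kappa2^i}-1\big)^2\ge2\kappa\log_2y-2 .
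$$

Hence the coefficient $2\kappa$ in Theorem 1 cannot be reduced.

## IV. Multi-Source System

### A. System Model

There are $K\ge2$ mutually independent admissible sources with common parameters $(\lambda,\Gamma_a)$. Their laws may differ. They share an FCFS server with an infinite buffer, and ties are broken by source index. The load is $\rho\triangleq K\lambda/\mu<1$.

Listed in order of service, the nonnegative service times almost surely satisfy

$$
\sum_{i=k}^nX_i\le\frac{n-k+1}\mu+\Gamma_s\sqrt{n-k+1}\qquad\text{for all }k\le n. \tag{11}
$$

This is the service uncertainty set of [1], imposed at every update. The service times are jointly stationary with the arrivals and may depend on them in any way. We call such a system *admissible*.

With updates indexed in order of service, the system time is

$$
S_n=\sup_{k\le n}\Big\{\sum_{i=k}^nX_i-(a_n-a_k)\Big\}. \tag{12}
$$

Fix one source, say source 1. Let $\bar S$ be its expected system time per update. That is, $\lambda\bar S$ is the expected total system time of the updates it generates in $(0,1]$.

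Each peak age is an interarrival time plus a system time, so the expected PAoI of source 1 is $1/\lambda+\bar S$. Define

$$
S^*\triangleq\sup\{\bar S:\text{the system is admissible}\},\qquad P^*\triangleq1/\lambda+S^*.
$$

Thus $P^*$ is the best upper bound on the expected PAoI that any method can derive from these assumptions.

We hold $\gamma>0$ and $\gamma_s\triangleq\mu\Gamma_s\ge0$ fixed, and set

$$
M\triangleq\min\Big\{K,\ \frac{\rho^2}{K(1-\rho)^2}\Big\},\qquad L\triangleq\log_2M .
$$

Unless stated otherwise, limits are taken along an arbitrary sequence of admissible systems with $M\to\infty$. This forces $K\to\infty$ and $\rho\to1$. The letter $C$ denotes constants that depend only on $\gamma$.

With $\lambda=1$, write $\mu=K+\delta$, so that $M=\min\{K,K/\delta^2\}$. We use the scales

$$
v\triangleq\kappa\gamma^2L,\qquad q\triangleq\frac{vK}\delta=\frac{v\rho}{1-\rho},\qquad\tau\triangleq\frac q\delta .
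$$

They satisfy

$$
q^2=vK\tau,\qquad\min\{vK,\tau\}=vM. \tag{13}
$$

Let $Y_s$ be the process $Y$ of source $s$. Define

$$
Z_s(u)\triangleq Y_s(\tau u)/q,\qquad Z\triangleq\sum_{s=2}^KZ_s,\qquad Q(d)\triangleq\mathbb E\sup_{u\ge0}\{Z(u)-du\}.
$$

Our goal is to show that $\mu S^*/q\to1/2$.

### B. Performance Analysis: The Upper Bound

We use the Sudakov–Fernique inequality in the following form, which is due to Vitale.

**Lemma 3** (Theorem 1.2 in [16]). *Let $V,V'$ be Gaussian vectors with the same mean. If $\mathbb E(V_i-V_j)^2\le\mathbb E(V'_i-V'_j)^2$ for all $i,j$, then $\mathbb E\max_iV_i\le\mathbb E\max_iV'_i$.*

We also use the classical identity $\mathbb E\sup_{u\ge0}\{B(u)-du\}=1/(2d)$ for a standard Brownian motion $B$.

**Lemma 4.** *Suppose that the following conditions hold.*

- *(C1) For all fixed $u,\eta>0$, $\ \sum_{s\ge2}\mathbb E\big[|Z_s(u)|\,\mathbf 1\{|Z_s(u)|>\eta\}\big]\to0$.*
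- *(C2) For every fixed $u>0$, $\ \limsup\sum_{s\ge2}\mathbb E\min\{Z_s(u)^2,1\}\le u$.*
- *(C3) For large $M$ and all $u\ge4\beta^2/q^2$, $\ \mathbb E\,e^{Z(u)/\sqrt u}\le C(1+u)$.*

*Then $\limsup Q(d)\le1/(2d)$ for every fixed $d\in(0,1]$. If the sum in (C2) converges to $u$ for every $u$, then $Q(d)\to1/(2d)$.*

*Proof.* *Step 1: Finitely many times.* Fix a finite set $F\subset[0,\infty)$ containing $0$, and let $\|\cdot\|$ be the maximum norm on $F$. By (C1), we can let $\eta\to0$ slowly enough that

$$
\omega\triangleq\sum_s\mathbb E\big[\|Z_s\|\mathbf 1\{\|Z_s\|>\eta\}\big]\to0 .
$$

Set $Z_s'=Z_s\mathbf 1\{\|Z_s\|\le\eta\}$ and $Z'=\sum_s(Z'_s-\mathbb EZ'_s)$. Then $\mathbb E\|Z-Z'\|\le2\omega$. For $\eta\le1/2$ and $u,u'\in F$,

$$
\Big|\operatorname{Var}\big(Z'(u)-Z'(u')\big)-\sum_s\mathbb E\min\{Z_s(|u-u'|)^2,1\}\Big|\le4\omega .
$$

Indeed, truncation changes the sum by at most $2\omega$, because $\min\{x^2,1\}\le|x|$. Centering changes it by at most $2\omega$, because the truncated increments are bounded by $1$ and the original increments have mean zero.

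By (C2), the covariances of $Z'$ are bounded. Consider any subsequence along which they converge. The summands are independent and bounded by $2\eta\to0$. The Lindeberg central limit theorem therefore gives a centered Gaussian limit $V$ with $\mathbb E(V(u)-V(u'))^2\le|u-u'|$. Expected maxima also converge, since second moments are bounded. Lemma 3 yields

$$
\limsup\mathbb E\max_{u\in F}\{Z(u)-du\}\le\mathbb E\max_{u\in F}\{B(u)-du\}\le\frac1{2d}. \tag{14}
$$

If the sum in (C2) converges to $u$, then $V$ has the law of $B$ on $F$. Letting $F$ increase to a dense set then gives $\liminf Q(d)\ge1/(2d)$.

*Step 2: All times.* Let $\ell^*$ be the largest integer with $2^{-\ell^*}\ge4\beta^2/q^2$. The process $Z$ decreases at rate at most $K\tau/q=q/v$. Rounding $u$ up to a multiple of $2^{-\ell^*}$ therefore reduces $Z(u)-du$ by at most $(q/v+1)2^{-\ell^*}=o(1)$. It suffices to consider such multiples.

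Fix an integer $\ell\ge1$ with $d'\triangleq d-5\cdot2^{-\ell/2}>0$. For $\ell<j\le\ell^*$, define

$$
D_j\triangleq\sup_{k\ge1}\Big(2^{j/2}\big[Z(k2^{-j})-Z((k-1)2^{-j})\big]-2\ln k\Big)^+ .
$$

By (C3), $\mathbb Ee^{D_j}\le1+C\sum_kk^{-2}$, so $\mathbb ED_j\le C$.

Let $\bar u$ be $u$ rounded down to a multiple of $2^{-\ell}$. The interval $[\bar u,u]$ consists of at most one dyadic interval of each level $j\in(\ell,\ell^*]$. The index $k$ of that interval is at most $2^ju$, so $\ln k\le j+u$. Since $\sum_{j>\ell}2^{1-j/2}\le5\cdot2^{-\ell/2}$, we obtain

$$
Z(u)-du\le Z(\bar u)-d'\bar u+\sum_{\ell<j\le\ell^*}2^{-j/2}(D_j+2j).
$$

The last sum does not depend on $u$, and its mean is at most $C\ell2^{-\ell/2}$.

Finally, $x^+\le\sqrt u\,e^{x/\sqrt u}$ and (C3) give

$$
\mathbb E(Z(u)-d'u)^+\le C\sqrt u\,(1+u)e^{-d'\sqrt u}.
$$

The right side is summable over the positive multiples of $2^{-\ell}$. Thus the multiples outside a large finite set contribute arbitrarily little, uniformly along the sequence. Applying (14) with $d'$, we get

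$$
\limsup Q(d)\le\frac1{2d'}+C\ell2^{-\ell/2}.
$$

Letting $\ell\to\infty$ completes the proof. ∎

**Theorem 2.** *Fix $\gamma>0$ and $\gamma_s\ge0$. As $M\to\infty$,*

$$
S^*\le(1+o(1))\,\frac{\kappa\gamma^2\log_2M}{2\mu(1-\rho)} .
$$

*Proof.* We first verify (C1)–(C3), and then bound $\bar S$ in terms of $Q$.

*Conditions (C1) and (C2).* Fix $u$ and set $t=\tau u$. By (13), $t\to\infty$ and

$$
Kb(t)^2/q^2=(1+o(1))\gamma^2u/v .
$$

In particular, $b(t)=o(q)$. Use $|x|\mathbf 1\{|x|>\eta\}\le2(|x|-\eta/2)^+$ and (9) with $y=\eta q/2$. The sum in (C1) is then at most $4Kb(t)^2/(\eta q^2)$, which tends to zero because $v\to\infty$.

Next, (13) and $b(t)^2\ge\gamma^2t$ give

$$
\frac{\min\{q,t\}^2}{b(t)^2}\le\frac{\min\{vK/u,\ \tau u\}}{\gamma^2}\le\kappa LM\max\{u,1/u\}.
$$

By (8) with $y=q$, the sum in (C2) is at most $(1+o(1))(\gamma^2u/v)\kappa L=(1+o(1))u$.

*Condition (C3).* Now let $u\ge4\beta^2/q^2$ be arbitrary. Set $t=\tau u$ and $y=q\sqrt u=\sqrt{vKt}$. Then $y\ge2\beta$, and $y\ge2\gamma\sqrt t$ for large $M$. Hence $y\ge b(t)$.

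For $z\le1$ we have $e^z\le1+z+\psi_1(|z|)$. By independence,

$$
\ln\mathbb Ee^{Z(u)/\sqrt u}\le\frac1{vKt}\sum_s\mathbb E\,\psi_y(|Y_s(t)|). \tag{15}
$$

If $t<1$, the number of updates in the window has mean $t$ and is at most $C$. Each expectation in (15) is then at most $Ct$.

If $t\ge1$, then $b(t)^2\le Ct$ and $\min\{y,t\}^2/b(t)^2\le\kappa LM(1+u)$. By (8), each expectation is at most $Ct(L+\ln(1+u))$.

In both cases, (15) is at most $C+\ln(1+u)$ for large $M$. This proves (C3).

*The system time.* Consider an update of source 1 generated at time $a$. Let $A(t)$ count the updates of all sources in $[a-t,a]$. Fix $\eta\in(0,1)$ and set $\zeta=\eta(1-\rho)$. By (11) and (12), the system time $S$ of this update satisfies

$$
\begin{aligned}
\mu S&\le\sup_{t\ge0}\big\{A(t)+\gamma_s\sqrt{A(t)}-\mu t\big\}\\
&\le(1+\zeta)\sup_{t\ge0}\big\{A(t)-Kt-(1-\eta)\delta t\big\}+\frac{\gamma_s^2}{4\zeta}.
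\end{aligned}
$$

The second line uses $\gamma_s\sqrt A\le\zeta A+\gamma_s^2/(4\zeta)$ and $\mu/(1+\zeta)\ge K+(1-\eta)\delta$.

By (2), the contribution of source 1 to $A(t)-Kt$ is at most

$$
b(t)\le\frac{\delta t}{\sqrt K}+\frac{\gamma^2\sqrt K}{4\delta}+\beta=\frac{\delta t}{\sqrt K}+o(q).
$$

The resulting bound involves only the other sources. Conditionally on source 1, they have their stationary law when viewed from time $a$, and almost surely none of them generates an update exactly at $a$. Averaging over the updates of source 1 gives

$$
\frac{\mu\bar S}q\le(1+\zeta)\,Q\big(1-\eta-K^{-1/2}\big)+\frac{\gamma_s^2}{4\eta\rho v}+o(1). \tag{16}
$$

Here $\zeta\to0$ and $v\to\infty$. Lemma 4 and the monotonicity of $Q$ give $\limsup\mu\bar S/q\le1/(2(1-\eta))$. Now let $\eta\to0$. Since the sequence of systems was arbitrary, the bound holds for $S^*$. ∎

### C. Performance Analysis: The Lower Bound

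We turn the sequence of Section III-C into a source. Each drop is spread over a long block of updates, so that no single interarrival time is unusual.

**Theorem 3.** *Fix $\gamma>0$. For all sufficiently large $M$, there is an admissible system with i.i.d. sources in which every service time equals $1/\mu$, every interarrival time of every source satisfies $|\lambda T_n-1|\le3(\log_2M)^{-1/4}$, and*

$$
\bar S\ge(1-o(1))\,\frac{\kappa\gamma^2\log_2M}{2\mu(1-\rho)}\qquad\text{as }M\to\infty .
$$

*Proof.* *Step 1: The source.* Let $m=\lceil\tau L^{-1/4}\rceil$. Let $J$ be the largest integer with $\Pi\triangleq m2^J\le M\tau$. Each source generates updates at the times

$$
a_n=\Theta+n-\gamma\sqrt m\,\varphi(n/m),\qquad n\in\mathbb Z,
$$

where its phase $\Theta$ is uniform on $[0,\Pi)$. The phases of different sources are independent.

By (13), $\Pi\le\tau^2/v$ and $\Pi\le q^2/v$. Hence

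$$
\gamma\sqrt\Pi\le\frac{\min\{\tau,q\}}{\sqrt{\kappa L}}. \tag{17}
$$

The slope of $\varphi$ is at most $2^{J/2}$ in absolute value, so

$$
|T_n-1|\le\gamma\sqrt\Pi/m\le\kappa^{-1/2}L^{-1/4}\le3L^{-1/4}.
$$

In particular, $T_n\ge1/2$ for large $M$.

Since $a_{n+\Pi}=a_n+\Pi$, the source is stationary with rate $1$. Lemma 2 gives (1), and the constant service times satisfy (11). The system is therefore admissible, and (C1)–(C3) hold by the proof of Theorem 2.

Each $a_n$ lies in $[\Theta+n-\gamma\sqrt\Pi,\ \Theta+n]$. Thus the number of updates of one source in any interval differs from the length of that interval by at most

$$
\gamma\sqrt\Pi+1=o(q). \tag{18}
$$

*Step 2: The variance.* Fix $u>0$ and set $t=\tau u$. Call $(a_{(k-1)m},a_{km}]$ the $k$-th *block*. It contains $m$ updates, and its length is $o(\tau)$ by (17).

Say that the block has *level* $i<J$ if $k$ is an odd multiple of $2^i$. By (10), its length is then $m+g_i$, where

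$$
g_i=\gamma\sqrt{2\kappa m2^i}-\gamma\sqrt m .
$$

Let $I=\{i<J:m2^i\ge L\tau\}$. Since $\Pi>M\tau/2$,

$$
|I|\ge\log_2\frac M{2L}-1=(1-o(1))L .
$$

Uniformly over $i\in I$, we have $g_i^2=(1-o(1))2\kappa\gamma^2m2^i$ and $b(t)=o(g_i)$.

Let $E_i$ be the event that $[-t,0)$ contains an entire block of level $i$. Two distinct blocks with levels in $I$ start at least $L\tau$ updates apart, and hence at least $L\tau/2>t$ time units apart. So the window contains at most one such block, and the events $E_i$, $i\in I$, are disjoint.

Each period contains $2^{J-i-1}$ blocks of level $i$. Therefore

$$
\mathbb P(E_i)=\frac{t-m-g_i}{m2^{i+1}}=(1-o(1))\frac t{m2^{i+1}} .
$$

On $E_i$, apply (2) to the two parts of the window outside the block. This gives $Y(t)\le-g_i+2b(t)$. Consequently,

$$
\mathbb EY(t)^2\ge(1-o(1))\sum_{i\in I}\frac t{m2^{i+1}}\cdot2\kappa\gamma^2m2^i\ge(1-o(1))\,vt .
$$

By (18), the truncation in (C2) is inactive for large $M$. The sum in (C2) is thus at least $(1-o(1))(K-1)v\tau u/q^2=(1-o(1))u$, so it converges to $u$. Lemma 4 gives $Q(1)\to1/2$.

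*Step 3: The system time.* For an update of source 1 generated at time $a$, (12) gives

$$
\mu S\ge\sup_{t\ge0}\big\{\#\{\text{updates in }[a-t,a)\}-(K+\delta)t\big\}.
$$

Use (18) for source 1, and use independence and stationarity for the other sources. We obtain $\mu\bar S/q\ge Q(1)-o(1)=1/2-o(1)$. ∎

### D. Consequences for the PAoI

Accuracy under both light and high loads is a central concern of [1]. For the PAoI, Theorems 2 and 3 combine into one formula that covers every load.

**Corollary 2.** *Fix $\gamma>0$ and $\gamma_s\ge0$. As $K\to\infty$, uniformly in $\rho\in(0,1)$,*

$$
P^*=(1+o(1))\left[\frac1\lambda+\frac{\kappa\gamma^2\log_2K}{2\mu(1-\rho)}\right]. \tag{19}
$$

*Proof.* Let $\rho_0=1-(\ln K)^2/K$. For $\rho\ge\rho_0$, we have $\rho_0^2K/(\ln K)^4\le M\le K$. Hence $\log_2M=(1+o(1))\log_2K$ uniformly, and Theorems 2 and 3 give (19).

For $\rho<\rho_0$, let $\mu_0=K\lambda/\rho_0<\mu$. Multiplying all service times by $\mu/\mu_0$ gives an admissible system at load $\rho_0$ with the same $\gamma_s$. By (12), its system times $S^0_n$ satisfy $\mu S_n\le\mu_0S_n^0$. Theorem 2 then gives $\mu S^*=O(K/\ln K)$. Since $1/\lambda\ge K/\mu$, both $S^*$ and the second term of (19) are $o(1/\lambda)$. ∎

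The second term of (19) dominates when $1-\rho$ is much smaller than $(\log K)/K$. In particular, no upper bound of the form $1/\lambda+C_0/(\mu(1-\rho))$, with $C_0$ depending only on $\gamma$ and $\gamma_s$, holds for all $K$. Such a bound does hold in the regime $M\to\infty$ once pauses are constrained as well.

**Corollary 3.** *Suppose that every source in an admissible system also satisfies $a_j-a_i\le(j-i)/\lambda+\Gamma_a\sqrt{j-i}$ almost surely for all $i<j$. Then, for fixed $\gamma>0$ and $\gamma_s\ge0$, as $M\to\infty$,*

$$
\bar S\le(1+o(1))\,\frac{(\sqrt2\gamma+\gamma_s)^2}{4\mu(1-\rho)} .
$$

*Proof.* If an interval of length $t$ contains $N$ updates of a source, the new constraint gives $t\le N+1+\gamma\sqrt{N+1}$. Hence $N\ge t-1-\gamma\sqrt t$, and so $|Y(t)|\le b(t)$.

Redefine $v=\gamma^2$, with $q$, $\tau$ and $Z$ changed accordingly. The identities (13) still hold. So do Lemma 4 and (16), whose proofs need only that $v$ is bounded away from zero.

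For fixed $u$, we have $|Z_s(u)|\le b(\tau u)/q\to0$ and $Kb(\tau u)^2/q^2\to u$. These give (C1) and (C2). Moreover, $\mathbb EY_s(t)^2\le Ct$ for every $t$, so (15) gives (C3). By (16),

$$
\limsup\mu(1-\rho)\bar S\le\frac{\gamma^2}{2(1-\eta)}+\frac{\gamma_s^2}{4\eta}.
$$

Taking the infimum over $\eta\in(0,1)$ proves the claim. ∎

## V. Numerical Comparison

We compare these results with the familiar synchronized-burst worst case that underlies the bounds in [1], [5]. Set $\lambda=1$ and $X_i=1/\mu$. Let every source use $a_n=(n-\gamma\sqrt n)^+$ for $n\ge0$ and $a_n=n$ for $n<0$. This satisfies (1), because $(n-\gamma\sqrt n)^+$ is convex and vanishes at zero, and is therefore superadditive.

For $n\ge\gamma^2$, the last update with index $n$ has $\mu S\ge K\gamma\sqrt n-\delta n$. Maximizing over $n$ shows that, as $\rho\to1$, every bound valid for all sample paths is at least

$$
(1-o(1))\,\frac{K\gamma^2}{4\mu(1-\rho)} .
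$$

Table I lists the leading coefficients of $\gamma^2/(\mu(1-\rho))$ for $\gamma_s=0$ and $M=K$.

**Table I. Leading coefficients of the system time.**

| Guarantee | Coefficient | $K=2^6$ | $K=2^{10}$ | $K=2^{20}$ |
|---|---|---|---|---|
| Every sample path (lower bound) | $K/4$ | 16 | 256 | 262,144 |
| Expectation, independent sources (sharp) | $(\kappa/2)\log_2K$ | 0.51 | 0.86 | 1.72 |
| Expectation, independent sources, two-sided sets (upper bound) | $1/2$ | 0.5 | 0.5 | 0.5 |

The entries evaluate asymptotic formulas. They are neither simulations nor guarantees at finite $K$, and the error terms in our proofs decay slowly.

## VI. Conclusion

For many independent stationary sources in the square-root uncertainty sets of [1], we determined the best possible bound on the expected PAoI to leading order. In heavy traffic, independence improves the sample-path coefficient $K/4$ to $\tfrac12(3-2\sqrt2)\log_2K$, and no further improvement is possible under these assumptions. The obstruction persists for nearly periodic sources with deterministic service. It is removed by constraining pauses as well as bursts.

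Our results are asymptotic in $K$ and cover only $\alpha=2$ and equal rates. We have not determined the exact worst-case expectation for two independent sources, the sharp constants for $\alpha<2$, or the best constant in Corollary 3.
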